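# Large facets of the quadratic linear ordering polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** Every facet-defining triangle inequality for the quadratic linear ordering polytope is tight for at least three quarters of all permutations. We ask which other facets are comparably large, and show that the answer changes at two thirds. Up to renaming items and adding unused ones, only finitely many facets contain at least a fraction $2/3+\varepsilon$ of the vertices, for each $\varepsilon>0$, whereas infinitely many contain more than $2/3$. With finitely many exceptions, which we do not enumerate, the facets containing at least two thirds of the vertices are exactly those given by one construction. Up to symmetry, it lifts the facets of the linear ordering polytope in which the order of three items is prescribed. Its simplest outputs are the triangle facets on four and five items. As an application, we determine the combinatorial automorphism group of the polytope for all sufficiently large numbers of items.

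**Keywords** Linear ordering · Binary quadratic programming · Facets · Lifting · Anti-concentration

**Mathematics Subject Classification** 90C57 · 90C20 · 52B12 · 60C05

## 1 Introduction

Suppose that the items $[n]:=\{1,\dots,n\}$ are to be ranked, and let $x_{ij}\in\{0,1\}$ indicate that $i$ precedes $j$. The *quadratic linear ordering problem* (QLOP) asks for a ranking that maximizes a given polynomial of degree two in these variables. It covers bipartite crossing minimization, linear arrangement and single-row facility layout [2, 9].

The associated polytope $P^n_{\mathrm{QLO}}$ was introduced by Buchheim, Wiegele and Zheng [2], and DeVries [3] described it for $n\le4$. Recently, Mallach [11] determined for all $n$ which triangle inequalities define facets. These form three families, on four, five and six indices, and were identified by rank computations.

Call the fraction of all vertices that lie on a facet its *size*. The three families have sizes $11/12$, $5/6$ and $3/4$. This is remarkably large: no facet of the linear ordering polytope $P^n_{\mathrm{LO}}$ has size above $1/2$ [6], and no facet of the cut polytope has size above $3/4$ [4]. It is thus natural to ask whether such facets are an accident of having few indices, and what the large facets of $P^n_{\mathrm{QLO}}$ are in general. To our knowledge, this has not been considered.

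In this paper, we answer the question for all sizes from $2/3$ upwards, up to finitely many classes of facets. We observe that the slacks of suitable triangle inequalities behave like the variables of a new linear ordering problem. Substituting them into a facet of $P^m_{\mathrm{LO}}$ always gives a facet of $P^n_{\mathrm{QLO}}$, $n\ge m+3$, of size greater than $2/3$. This is a special case of what we call a *betweenness lift*, and Mallach's first two families are the lifts of variable bounds. Our main result is the converse: a facet of size at least $2/3$ that involves sufficiently many indices is a betweenness lift. Moreover, the number of indices is bounded at every fixed size above $2/3$. These bounds come from a compactness argument and are not explicit.

Section 2 collects the known results that we use, and Sect. 3 provides two lemmas. The large facets, their separation and the automorphism group are treated in Sect. 4. We conclude in Sect. 5.

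## 2 Related work

Let $\Pi_n$ be the set of permutations of $[n]$. We regard $x_{ij}$ and $x_{ji}=1-x_{ij}$ as functions on $\Pi_n$. Let $L_n$ and $Q_n$ be the spaces of functions given by polynomials in the $x_{ij}$ of degree at most one and two, respectively. We call their members *linear* and *quadratic*.

The polytope $P^n_{\mathrm{LO}}$ is the convex hull of the vectors $(x_{ij}(\pi))_{i<j}$, and $P^n_{\mathrm{QLO}}$ arises by appending all products of two coordinates. We identify the vertices of both polytopes with $\Pi_n$, and faces with their vertex sets. The faces are then the zero sets of the nonnegative functions in $L_n$ and $Q_n$, respectively. A nonzero function $f\ge0$ defines a facet if and only if every function of the same space that vanishes on its zero set is a multiple of $f$.

The affine hull of $P^n_{\mathrm{QLO}}$ is described by the linearizations of the identities [2]

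$$x_{ij}x_{ik}+x_{ik}x_{jk}-x_{ij}x_{jk}-x_{ik}=0 .\tag{1}$$

The triangle inequalities are the linearizations of $T(a,b,c)\ge0$, where $a,b,c$ are variables of three different pairs and

$$T(a,b,c):=abc+(1-a)(1-b)(1-c)=1-a-b-c+ab+ac+bc .$$

Table 1 restates the facets from [3, 11] that are relevant here, with their sizes.

**Table 1** Known facets $f\ge0$ of $P^n_{\mathrm{QLO}}$ (indices distinct, in any order)

| Type | Slack $f$ | Size |
|---|---|---|
| Linearization, three indices | $x_{ij}x_{jk}$ | $5/6$ |
| Linearization, four indices | $x_{ij}x_{k\ell}$ | $3/4$ |
| Triangle, four indices | $T(x_{ij},x_{jk},x_{k\ell})$ | $11/12$ |
| Triangle, five indices | $T(x_{ij},x_{jk},x_{\ell r})$ | $5/6$ |
| Triangle, six indices | $T(x_{ij},x_{k\ell},x_{rs})$ | $3/4$ |

Placing an extra point $0$ in front of a permutation and closing it to a circle identifies $\Pi_n$ with the cyclic orders of $\{0,\dots,n\}$. Let $c_{pqr}$ indicate that $p,q,r$ appear in this cyclic order. Then $c_{0ij}=x_{ij}$ and $c_{ijk}=x_{ij}+x_{jk}+x_{ki}-1$. Hence renaming the $n+1$ points and reversing the circle preserve $L_n$, and therefore also $Q_n$. We call the resulting maps *symmetries*. They go back to Bolotashvili, Kovalev and Girlich [1] and to Fiorini [6], see also [10].

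**Theorem 1** (Fiorini [6]) *For $n\ge3$, the symmetries form the full combinatorial automorphism group of $P^n_{\mathrm{LO}}$, which is isomorphic to $\mathbb Z_2\times S_{n+1}$.*

Our lifting adds two products of the kind used by Sherali and Adams [14] so that their cubic terms cancel. The same cancellation occurs in $T$, and it has been used for the quadratic assignment problem [8]. For the converse, we need the following anti-concentration bound.

**Theorem 2** (Razborov and Viola [13], see [12, Theorem 1.3]) *There is an absolute constant $C$ with the following property. If a real multilinear polynomial of degree $r\ge1$ has $\nu\ge1$ pairwise disjoint monomials of degree $r$ with nonzero coefficients, then it vanishes at a uniformly random sign vector with probability at most $C\nu^{-1/(r2^{r+1})}$.*

Two standard devices from this area will also be used: the alternative between many disjoint monomials and a small set meeting all of them, and the reduction of general random variables to random signs. Recent anti-concentration results for permutations, such as [5], concern sums like $\sum_i w_iv_{\pi(i)}$ rather than polynomials in the $x_{ij}$.

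## 3 Preparations

For any function $f$ on $\Pi_n$, let $\operatorname{size}(f)$ be the fraction of permutations on which it vanishes. We say that $f$ *involves* the index $u$ if moving $u$ alone can change its value. Clearly, $f$ depends only on the relative order of the indices it involves.

Two facets, possibly for different $n$, belong to the same *class* if their slacks agree up to a positive factor and a renaming of the involved indices. Since a facet is determined by its zero set, only finitely many classes involve a given number of indices.

For distinct points $p,q,r,s\in\{0,\dots,n\}$, define the *betweenness function*

$$\omega_{pqrs}:=c_{pqr}-c_{psr}\in L_n .$$

It equals $1$ if the four points appear in this cyclic order, $-1$ if they appear in the opposite one, and $0$ otherwise. Explicitly,

$$\omega_{0ijk}=x_{ij}-x_{kj},\qquad \omega_{ijk\ell}=x_{ij}+x_{jk}+x_{k\ell}+x_{\ell i}-2 .$$

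The first function is nonzero exactly if $j$ lies between $i$ and $k$, and all betweenness functions are images of it under symmetries. For each of them, $N_\omega:=\{\pi:\omega(\pi)=0\}$ is the zero set of $\omega^2$. It is thus a face of $P^n_{\mathrm{QLO}}$, and its size is $2/3$.

**Lemma 1** *A nonzero linear function has size at most $2/3$. Equality holds only for multiples of betweenness functions.*

*Proof* We consider the cyclic orders of a finite set $U$, where the linear functions are spanned by the constants and the $c_{pqr}$. Put $\delta(h):=1-\operatorname{size}(h)$. We use induction on $|U|$. The claim is trivial for constant $h$, which covers $|U|\le2$.

Otherwise, choose a point $u$ whose movement can change $h$. For $v\ne u$, inserting $u$ directly before or after $v$ turns $h$ into functions $h_v^-$ and $h_v^+$ on the cyclic orders of $U\setminus\{u\}$. They are linear, and the *jump* $a_v:=h_v^+-h_v^-$ is constant. Indeed, $c_{pqr}$ becomes constant under either insertion if $u,v\in\{p,q,r\}$, and otherwise both insertions give the same indicator.

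Moving $u$ once around the circle shows $\sum_v a_v=0$, so at least two jumps are nonzero. Call $v$ *null* if $h_v^-=h_v^+=0$. There is at most one null point. For if $z,z'$ were null and $a_p\neq0$, we could arrange $z,p,z'$ consecutively, and moving $u$ across $p$ would give $a_p=0$.

Now $\delta(h)$ is the average of $\delta_v:=\frac12(\delta(h_v^-)+\delta(h_v^+))$ over all $v\ne u$. If $a_v\neq0$, then $\delta_v\ge1/2$. If $a_v=0$ and $v$ is not null, then $\delta_v\ge1/3$ by induction. Thus

$$\sum_{v\ne u}\Big(\delta_v-\frac13\Big)\ge2\cdot\frac16-\frac13=0 .$$

Equality requires a null point $z$ and exactly two nonzero jumps $a_p=-a_q$. Then $h=a_p(c_{puq}-c_{pzq})=a_p\,\omega_{puqz}$, because both sides have the same jumps and vanish when $u$ is next to $z$. $\square$

**Lemma 2** *If $f\in Q_n$ vanishes on $N_\omega$, then $f=\omega h$ for some $h\in L_n$.*

*Proof* By symmetry, let $\omega=x_{ij}-x_{kj}$. Call the pairs $\{i,j\}$ and $\{j,k\}$ *special*. We use the following test permutations. Group the items into blocks none of which contains a special pair, and list the blocks in a fixed order with the block of $j$ first or last. Then $\omega=0$ for every arrangement inside the blocks.

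Write $f$ as a multilinear polynomial with one variable per pair, using $x_{ij}$ and $x_{kj}$ for the special pairs. By (1), we can eliminate one of the three products inside each triple. If the triple contains exactly one special pair, we eliminate the product of its other two pairs. We claim that every remaining product of two non-special variables has coefficient zero.

If the two pairs are disjoint, take them as the only blocks with more than one item. The alternating sum of $f$ over the four arrangements is the coefficient up to sign, so it vanishes.

Otherwise, the pairs span a triple without a special pair, which we take as the only block with more than one item. On its six arrangements, $f$ is a combination of the constant, the three variables and the two remaining products of the triple, and these products keep their coefficients. The six functions are linearly independent, since they span the indicators $x_{uv}x_{vw}$ of all six arrangements. This proves the claim.

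By subtracting an element of $\omega L_n$, we can now replace $x_{kj}$ by $x_{ij}$ throughout. We obtain a function

$$x_{ij}\,g_1+(1-x_{ij})\,g_0$$

that vanishes on $N_\omega$, where $g_0,g_1$ are linear and contain no special variable. Take a non-special pair as the only block with more than one item. Placing the block of $j$ last shows that this pair has coefficient zero in $g_1$, and placing it first shows the same for $g_0$. So $g_0$ and $g_1$ are constant, and hence zero. $\square$

## 4 Identification and separation of large facets

Fix a betweenness function $\omega$. The set $F_\omega:=\{\pi:\omega(\pi)=1\}$ is a face of $P^n_{\mathrm{LO}}$. For $\omega=\omega_{0ijk}$, it is the face $x_{ij}=x_{jk}=1$. Writing $\bar\pi$ for the reverse of $\pi$, we define for $\lambda\in L_n$

$$\hat\lambda(\pi):=\begin{cases}\lambda(\pi)&\text{if }\omega(\pi)=1,\\ \lambda(\bar\pi)&\text{if }\omega(\pi)=-1,\\ 0&\text{if }\omega(\pi)=0.\end{cases}$$

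This function depends only on the values of $\lambda$ on $F_\omega$. Write $\lambda=\lambda_0+\lambda_1$, where $\lambda_0$ is constant and $\lambda_1$ is a combination of the functions $2x_{uv}-1$. Since reversal negates $\lambda_1$,

$$\hat\lambda=\lambda_0\,\omega^2+\omega\lambda_1\in Q_n .\tag{2}$$

If $\lambda\ge0$ defines a facet of $F_\omega$, we call $\hat\lambda\ge0$ a *betweenness lift*.

**Theorem 3** *Let $n\ge4$. The facets of $P^n_{\mathrm{QLO}}$ that contain $N_\omega$ are exactly those defined by $\omega^2+\omega\ge0$, by $\omega^2-\omega\ge0$, and by the betweenness lifts for $\omega$. If a facet of $F_\omega$ contains a fraction $\theta$ of the vertices of $F_\omega$, then its lift has size $2/3+\theta/3>2/3$.*

*Proof* By Lemma 2 and (2), the quadratic functions vanishing on $N_\omega$ are those of the form $g=\hat\mu+t\omega$ with $\mu\in L_n$ and $t\in\mathbb R$. For $\pi\in F_\omega$, they satisfy

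$$g(\pi)=\mu(\pi)+t,\qquad g(\bar\pi)=\mu(\pi)-t .\tag{3}$$

Let $\lambda\ge0$ define a facet of $F_\omega$. This facet is nonempty because $F_\omega$ has $n!/6\ge4$ vertices. If $g$ vanishes wherever $\hat\lambda$ does, then (3) gives $t=0$ and shows that $\mu$ vanishes on the facet. So $\mu$ is a multiple of $\lambda$ on $F_\omega$, and $g$ is a multiple of $\hat\lambda$. Likewise, if $g$ vanishes wherever $\omega^2\pm\omega$ does, then $\mu=\pm t$ on $F_\omega$, and $g$ is a multiple of $\omega^2\pm\omega$. All the stated inequalities thus define facets.

Conversely, let $g=\hat\mu+t\omega\ge0$ define a facet. By (3), $\mu\ge|t|$ on $F_\omega$. If $t\ne0$, the zero set of $g$ is contained in that of $|t|\omega^2+t\omega$. If $t=0$, the zeros of $\mu$ in $F_\omega$ lie in a facet of $F_\omega$, so the zero set of $g$ is contained in that of a betweenness lift. In both cases, the inclusion is an equality because facets are maximal proper faces.

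The formula for the size is immediate from the definition of $\hat\lambda$. $\square$

For $\omega=\omega_{0ijk}$ and $\lambda=a_0+\sum a_{uv}x_{uv}$, the lift reads

$$a_0\,(x_{ij}x_{jk}+x_{kj}x_{ji})+\sum a_{uv}\,T(x_{ij},x_{jk},x_{uv})\ \ge\ 0 .\tag{4}$$

So each ordering variable is replaced by the slack of a triangle inequality. The next theorem shows that every facet of a linear ordering polytope can be used here.

**Theorem 4** *Let $n\ge4$.*

*(a) If $a_0+\sum a_{uv}x_{uv}\ge0$ defines a facet of $P^m_{\mathrm{LO}}$, $m\ge2$, and $i,j,k\in[n]\setminus[m]$ are distinct, then (4) is a betweenness lift and thus defines a facet of $P^n_{\mathrm{QLO}}$.*

*(b) The triangle facets on four and five indices are betweenness lifts.*

*(c) A betweenness lift has size at most $5/6$, unless it is the image of a triangle facet on four indices under a symmetry.*

*Proof* Throughout, let $\omega=\omega_{0ijk}$.

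(a) Let $\mu\in L_n$ vanish on all permutations in $F_\omega$ for which the given inequality is tight. On $F_\omega$, we may assume that $\mu$ contains no variable inside $\{i,j,k\}$. Regard a tight order of $[m]$, the order $i,j,k$, and each remaining item as separate chains. Any two items from different chains can be made adjacent by interleaving the chains. Exchanging them shows that their variable has coefficient zero in $\mu$. Hence $\mu\in L_m$, and it is a multiple of the given slack.

(b) For five indices, apply (a) with $m=2$. For four indices, we have to show that $x_{k\ell}\ge0$ defines a facet of $F_\omega$. Its tight permutations are the linear extensions of the partial order generated by $i<j<k$ and $\ell<k$. Every incomparable pair is adjacent in some linear extension and can be exchanged there. So a linear function vanishing on these permutations agrees on $F_\omega$ with a multiple of $x_{k\ell}$.

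(c) Let $\lambda\ge0$ define a facet of $F_\omega$. Suppose first that $\lambda$ contains a term $a\,x_{uv}$ with $u,v\notin\{i,j,k\}$, where the pair is oriented so that $a>0$. Fix an order of the other items that contains $i,j,k$ in this order. Then $\lambda=a\,x_{uv}+A(p)+B(q)$, where $p$ and $q$ are the gaps that receive $u$ and $v$. Placing $v$ directly before $u$ shows $A(p)+B(p)\ge0$ for every gap $p$. Hence the values of $\lambda$ before and after exchanging $u$ and $v$ sum to at least $a$. This gives $\theta\le1/2$ in Theorem 3.

Otherwise, $\lambda$ is a sum of functions each of which depends only on the position of one further item relative to $i,j,k$. These positions can be chosen independently, so $\lambda$ is a nonnegative combination of their indicators. As it defines a facet, it is a multiple of one of them. The lift of such an indicator is the indicator of one order of four items and its reverse, which is the slack of a triangle facet on four indices. $\square$

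We now turn to the converse. The key step is that a large zero set is always accounted for by boundedly many indices, with no loss in size.

**Theorem 5** *For every $\alpha\in(0,1]$, there is a positive integer $M=M(\alpha)$ such that the following holds for all $n$. If $f\in Q_n$ has size at least $\alpha-1/M$, then there are a set $K$ of at most $M$ indices and a set $B$ of at least $\alpha|K|!$ orders of $K$ such that $f$ vanishes on every permutation that induces an order from $B$.*

*Proof* Suppose not, and let $f_m$ be a counterexample for $M=m$. We freely pass to subsequences and rename the indices of each $f_m$.

Generate a uniformly random permutation by sorting independent uniform numbers $t_u\in[0,1]$, and regard $f_m$ as a function of $t$. For a fixed finite set $K$, call an order $\sigma$ of $K$ *negligible* if

$$\Pr[\,f_m=0\mid t\text{ induces }\sigma\,]\to0 .$$

This property persists in subsequences. It also passes to every extension of $\sigma$ to a larger set of fixed cardinality.

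Let $t'$ be a second vector of numbers. For a set $P$ disjoint from $K$, put

$$\Delta_Pf:=\sum_{S\subseteq P}(-1)^{|P\setminus S|}f(t^S),$$

where $t^S$ arises from $t$ by substituting $t'_u$ for $t_u$ whenever $u\in S$. Call $P$ *$\sigma$-essential* for $f$ if $\Delta_Pf\neq0$ for some pairwise distinct numbers $t_u,t'_u$ such that $t$ induces $\sigma$. We construct, for $r=4,3,\dots,0$, a set $K$ with the following property.

> $(*_r)$ For every order $\sigma$ of $K$ that is not negligible, no $f_m$ has a $\sigma$-essential set with more than $r$ elements.

A monomial of degree at most two depends on at most four indices, so $K=\emptyset$ satisfies $(*_4)$.

Assume $(*_r)$ with $r\ge1$. For each non-negligible $\sigma$ and each $m$, choose a largest family $\mathcal P_m(\sigma)$ of pairwise disjoint $\sigma$-essential $r$-sets for $f_m$. Pass to a subsequence in which each $|\mathcal P_m(\sigma)|$ is either bounded or tends to infinity.

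*Claim. If $|\mathcal P_m(\sigma)|\to\infty$, then $\sigma$ is negligible in this subsequence.*

Fix distinct numbers $t_k\in(0,1)$, $k\in K$, that induce $\sigma$. Let $\eta>0$ be the length of the shortest interval into which they cut $[0,1]$. Draw $t_u,t'_u$ for $u\notin K$ independently and uniformly.

Let $P\in\mathcal P_m(\sigma)$. By $(*_r)$, we have $\Delta_{P\cup\{u\}}f_m=0$ for all $u\notin K\cup P$, so $\Delta_Pf_m$ does not depend on these $t_u$. It is therefore determined by the relative order of the fixed numbers and the $2r$ numbers $t_u,t'_u$ with $u\in P$. It is nonzero for at least one such order, and this order has probability at least $\eta^{2r}/(2r)!$. These events are independent for disjoint sets $P$. Hence the number $X_m$ of sets $P\in\mathcal P_m(\sigma)$ with $\Delta_Pf_m\ne0$ tends to infinity in probability.

Next, draw independent uniform signs $\xi_u$, $u\notin K$. Assign to item $u$ the number $t'_u$ if $\xi_u=1$, and $t_u$ otherwise. The assigned numbers are again independent and uniform. Given $t$ and $t'$, the resulting value of $f_m$ is a multilinear polynomial in $\xi$. Its degree is at most $r$ by $(*_r)$, and for $|P|=r$ the coefficient of $\prod_{u\in P}\xi_u$ is $2^{-r}\Delta_Pf_m$. So it has at least $X_m$ disjoint monomials of degree $r$ with nonzero coefficients. By Theorem 2, the probability of $f_m=0$, given the numbers $t_k$, $k\in K$, tends to zero. Integrating over these numbers proves the claim by dominated convergence.

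Now add to $K$ all elements of the sets in the bounded families. After passing to a subsequence and renaming, the enlarged set $K'$ does not depend on $m$. Let $\sigma'$ be a non-negligible order of $K'$. Its restriction $\sigma$ to $K$ is not negligible, so its families are bounded by the claim. A $\sigma'$-essential set is also $\sigma$-essential, and it is disjoint from all members of $\mathcal P_m(\sigma)$. By $(*_r)$ and maximality, it has fewer than $r$ elements. Thus $K'$ satisfies $(*_{r-1})$.

Finally, let $K$ satisfy $(*_0)$. For each non-negligible $\sigma$, every $f_m$ is constant on the permutations inducing $\sigma$. In a subsequence, this constant is either always zero or never zero, and in the latter case $\sigma$ becomes negligible. Let $B$ be the set of orders for which it is always zero. Then $\operatorname{size}(f_m)\to|B|/|K|!$, whence $|B|\ge\alpha|K|!$. So $f_m$ is not a counterexample once $m\ge|K|$. $\square$

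In particular, no size lies in the interval $[\alpha-1/M(\alpha),\alpha)$. The facet sizes, taken over all $n$, therefore contain no infinite strictly increasing sequence. We can now prove the main result.

**Theorem 6** *There is a constant $M_0$ such that (a) and (b) hold for all $n$.*

*(a) If $f\in Q_n$ involves more than $M_0$ indices and has size at least $2/3$, then $f$ vanishes on $N_\omega$ for some betweenness function $\omega$.*

*(b) A facet of $P^n_{\mathrm{QLO}}$ that involves more than $M_0$ indices has size at least $2/3$ if and only if it is defined by a betweenness lift.*

*(c) For every $\varepsilon>0$, only finitely many classes of facets have size at least $2/3+\varepsilon$. Infinitely many classes have size greater than $2/3$.*

*Proof* Let $f\in Q_n$ have size at least $\alpha\ge2/3$, and take $K$ and $B$ from Theorem 5. Suppose that $f$ involves more than $M(\alpha)$ indices. Then it involves some $u\notin K$, so exchanging $u$ with some adjacent item $v$ can change its value.

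For an order of $[n]\setminus\{u\}$, let $h$ be the value of $f$ with $u$ inserted directly after $v$, minus its value with $u$ inserted directly before $v$. Then $h$ is not identically zero. It is also linear. To see this, write $f=x_{vu}\,g+g'$, where $g$ is linear and neither $g$ nor $g'$ contains the variable of $\{u,v\}$. Then $h$ is $g$ with $u$ replaced by $v$.

Since $u\notin K$, the function $h$ vanishes whenever the order of $K$ belongs to $B$. Lemma 1 gives

$$\alpha\le\frac{|B|}{|K|!}\le\operatorname{size}(h)\le\frac23 .\tag{5}$$

For $\alpha=2/3$, equality holds throughout (5). So $h$ is a multiple of a betweenness function $\omega$, and $\omega$ vanishes exactly when the order of $K$ belongs to $B$. Hence $f$ vanishes on $N_\omega$. This proves (a) with $M_0:=\max\{M(2/3),4\}$. Part (b) follows from Theorem 3, because $\omega^2\pm\omega$ involves at most four indices.

For $\alpha>2/3$, (5) is impossible. So a facet of size at least $\alpha$ involves at most $M(\alpha)$ indices, which proves the first statement of (c). For the second, recall that the $k$-fence inequality involves $2k$ indices and defines a facet of $P^{2k}_{\mathrm{LO}}$ for every $k\ge3$ [7]. Its lift from Theorem 4(a) involves all these indices and has size greater than $2/3$. $\square$

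Thus the facet sizes above $2/3$ form a decreasing sequence that converges to $2/3$. The restriction to many indices in (b) cannot be dropped. For example, the linearization inequalities in Table 1 are not betweenness lifts, as their slacks are not invariant under reversal.

Formula (4) also reduces the separation of lifted inequalities to separation for $P^n_{\mathrm{LO}}$. Let $\bar w$ be a point that satisfies the linearized equations (1). Every $f\in Q_n$ then has a well-defined linearized value $f(\bar w)$.

**Algorithm 1** Separation of lifted inequalities

*Input:* A point $\bar w$ satisfying (1), a set $\Omega$ of betweenness functions, and an exact separation routine for a family $\mathcal C$ of valid inequalities for $P^n_{\mathrm{LO}}$.

For each $\omega\in\Omega$:

1. Compute $\beta:=(\omega^2)(\bar w)$ and $z_{uv}:=\hat x_{uv}(\bar w)$ for all $u\ne v$.
2. If some $z_{uv}$ is negative, return $\hat x_{uv}\ge0$.
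3. If $\beta>0$ and the routine finds an inequality $\lambda\ge0$ violated by $z/\beta$, return $\hat\lambda\ge0$.

We have $z_{uv}+z_{vu}=\beta$. So if step 2 returns nothing, then either $\beta=0$ and $z=0$, in which case all lifts for $\omega$ are tight, or $\beta>0$ and $\hat\lambda(\bar w)=\beta\,\lambda(z/\beta)$. The algorithm therefore returns a violated valid inequality whenever the lift of a member of $\mathcal C$ is violated for some $\omega\in\Omega$.

For instance, with the functions $\omega_{0ijk}$ and the 3-dicycle inequalities $c_{pqr}\ge0$, it runs in time $\mathcal O(n^6)$, like the separation algorithm in [11]. By Theorem 4(a), it then covers $120\binom n6$ facets on six indices. Each of them has size $5/6$, compared with $3/4$ for the $60\binom n6$ triangle facets on six indices.

To close, we apply Theorem 6 to the combinatorial automorphisms of $P^n_{\mathrm{QLO}}$, that is, the permutations of its vertices that map faces to faces.

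**Theorem 7** *For all sufficiently large $n$, the combinatorial automorphism group of $P^n_{\mathrm{QLO}}$ consists of the symmetries and is isomorphic to $\mathbb Z_2\times S_{n+1}$.*

*Proof* The symmetries are automorphisms because they preserve $Q_n$. Conversely, let $\varphi$ be an automorphism and $\omega$ a betweenness function. Let $W$ be the space of quadratic functions that vanish on the face $G:=\varphi(N_\omega)$. Its dimension is the codimension of $G$, which equals that of $N_\omega$. By (3), this is $\dim F_\omega+2=\binom n2-1$.

A generic $f\in W$ has zero set $G$ and involves every index that some member of $W$ involves. If there were at most $M_0$ such indices, we would have $\dim W\le M_0!$, which fails for large $n$. So $G$ contains some $N_{\omega'}$ by Theorem 6(a), and $G=N_{\omega'}$ since both have size $2/3$. Hence $\varphi$ permutes the faces $N_\omega$.

A permutation is determined up to reversal by its betweenness relation. Two permutations thus lie in the same faces $N_\omega$ if and only if they are equal or reverses of each other. It follows that $\varphi$ commutes with reversal.

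By Theorem 3, exactly two facets containing $N_\omega$ are not invariant under reversal, namely the complements of $\{\omega=1\}$ and $\{\omega=-1\}$. Therefore $\omega\circ\varphi^{-1}=\pm\omega'$. The constants and the betweenness functions span $L_n$, because

$$2x_{ij}-1=(x_{ij}-x_{ik})+(x_{ik}-x_{jk})+(x_{jk}-x_{ji})$$

and each bracket is a betweenness function. So $\varphi$ preserves $L_n$ and is an automorphism of $P^n_{\mathrm{LO}}$. Theorem 1 completes the proof. $\square$

## 5 Conclusion

The triangle facets on four and five indices are the simplest members of an infinite family that contains a lift of every facet of every linear ordering polytope. Apart from finitely many classes, this family comprises all facets of size at least $2/3$, and only finitely many classes remain at any fixed larger size. We have not determined the exceptional classes. An explicit value of $M_0$ would be a first step towards listing them, and it would also make the range of $n$ in Theorem 7 explicit.
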